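\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\RRbar}{\overline{\mathbb{R}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short proofs of identifiability and consistency for size distributions of similar convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomly scaled and rotated copies of a known convex body are cut by a plane, and only the areas of the sections are recorded. Van der Jagt, Jongbloed and Vittorietti proved that the law of these areas identifies the size distribution, and that a nonparametric maximum likelihood estimator of its length-biased version is strongly consistent. We give short, self-contained proofs of both results under weaker assumptions. Identifiability follows from the reflection principle and needs no extra moment condition. Consistency follows from one application of Fatou's lemma to the first-order condition for the maximum.
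\end{abstract}

\section{Introduction}
Wicksell's corpuscle problem \cite{Wicksell} asks for the distribution of the radii of balls hidden in a solid, given the discs in which they meet a plane. It is a basic problem of stereology, and a survey of the estimators proposed for it can be found in \cite{Chiu}. For objects such as the grains of a metal, however, a polyhedron is often a better model than a ball.

Van der Jagt, Jongbloed and Vittorietti \cite{JJV} replace the ball by a general convex body of known shape. They show that the size distribution $H$ is identifiable under either of two moment conditions \cite[Theorem 2]{JJV}. They then estimate the length-biased version $H^b$ of $H$ by maximizing the likelihood over distributions carried by the observations, and prove that this estimator is strongly consistent \cite[Theorem 4 and Corollary 2]{JJV}. Their first proof uses strips of analyticity and an inversion theorem for Mellin transforms. The second imports its main step, the $L^1$-consistency of the fitted density, from Groeneboom, Jongbloed and Michael \cite{GJM}, whose result we quote as it is stated in \cite{JJV}. It also requires a total variation bound, a monotonicity property of the section density, and the $L^1$-continuity of convolution under weak convergence.

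There are several general approaches to consistency in mixture models. Kiefer and Wolfowitz \cite{KW} and Pfanzagl \cite{Pfanzagl} compactify the space of mixing distributions and use a finite cover; see \cite{Chen} for a streamlined account. Van de Geer \cite{vdG} uses entropy bounds. Closest to this paper is the method of Jewell \cite{Jewell}, see also \cite[Part II, Section 4.2]{GW} and \cite[Section 3]{Groeneboom}. There one differentiates the log-likelihood in the direction of the true distribution, passes to a Helly limit, and finishes with the inequality $r+1/r\geq2$. We borrow this outline. Here the difficulty lies in the passage to the limit: the kernel may jump, the fitted density is not bounded away from zero, and the true distribution is not an admissible competitor.

Our contribution is to handle these three difficulties in one step. We round the true distribution to the nearest observations, and realize all weak limits as almost sure limits, including that of the empirical distribution. The discontinuities of the kernel are then missed with probability one, and Fatou's lemma needs no lower bound on the denominators. Combining such a representation with Fatou's lemma is a familiar device, used for log-concave densities in \cite{DSS}. For identifiability we use the classical fact that the characteristic function of a law on a half-line cannot vanish on an interval, and we include its proof. No result of \cite{JJV} or \cite{GJM}, and no general consistency theorem, is assumed.

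Section \ref{sec_prelim} describes the model and the textbook facts that we need. Identifiability is proved in section \ref{sec_ident}. The estimator is recalled in section \ref{sec_estimator}, and its consistency is proved in section \ref{sec_consistency}. We close with some comments in section \ref{sec_conclusion}.

\section{Preliminaries}\label{sec_prelim}
We keep the notation of \cite{JJV}. Let $K\subset\RR^3$ be a compact convex set with non-empty interior, and write $T_{\theta,s}=\{x:\langle x,\theta\rangle=s\}$. Choose $(\theta,s)\in S^2\times\RR$ uniformly among the pairs for which this plane hits $K$, and let $Z$ be the area of the section. Almost surely $0<Z\leq a_{\max}$, where $a_{\max}$ is the largest section area of $K$. The distribution function of $Z$ is denoted by $G_K$. When $\sqrt Z$ has a density we call it $g_K^S$, and take it to be zero outside $[0,\sqrt{a_{\max}}]$.

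The particles are congruent to $\Lambda K$, where the size $\Lambda$ has a distribution function $H$ on $(0,\infty)$ with finite mean. Its length-biased version is given by $\mathrm{d}H^b(\lambda)=\lambda\,\mathrm{d}H(\lambda)/\EE(\Lambda)$. One recovers $H$ by normalizing $\lambda^{-1}\mathrm{d}H^b(\lambda)$. The model states that the observed areas $A_1,A_2,\dots$ are independent, with distribution function
\begin{equation}\label{model}
F_A(a)=\int_0^\infty G_K\left(\frac{a}{\lambda^2}\right)\mathrm{d}H^b(\lambda)=\PP(Z\Lambda_b^2\leq a).
\end{equation}
Here $\Lambda_b\sim H^b$ is independent of $Z$, and the second equality follows by conditioning on $\Lambda_b$.

We identify a distribution function with its measure, and write $\supp X$ for the closed support of the law of $X$. The following standard facts on weak convergence in $\RRbar=[-\infty,\infty]$ will be used.
\begin{enumerate}
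\item Helly: every sequence of distributions on $\RRbar$ has a weakly convergent subsequence.
\item Quantile coupling: if $F_n\to F$ weakly, there are $U_n\sim F_n$ and $U\sim F$ with $U_n\to U$ almost surely. They are obtained by evaluating the quantile functions at one uniform variable.
\item Glivenko--Cantelli: the empirical distributions of an iid sequence almost surely converge weakly to the common law.
\item P\'olya: weak convergence to a continuous distribution function on $\RR$ is uniform.
\end{enumerate}

\section{Identifiability of the size distribution}\label{sec_ident}
In this section we only use that $Z$ is positive and bounded. The theorem below contains both parts of \cite[Theorem 2]{JJV}, where it is also assumed that $Z$ has a density and that $\EE(Z^{-\alpha})$ or $\EE(\Lambda^{1+\alpha})$ is finite for some $\alpha>0$.

\begin{theorem}[Identifiability]\label{thm_ident}
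Let $G_K$ be the distribution function of any bounded random variable $Z>0$. Then $F_A$ in \eqref{model} determines $H^b$ among all distribution functions on $(0,\infty)$. In particular, it determines $H$.
\end{theorem}

\begin{proof}
Since $Z$ is bounded, $\psi(w)=\EE(Z^w)$ is continuous for $\Re w\geq0$ and analytic for $\Re w>0$. Suppose that $\Lambda_b$ and $\bar\Lambda_b$ have different laws but give the same $F_A$. By independence,
\[
\psi(it)\left(\EE(\Lambda_b^{2it})-\EE(\bar\Lambda_b^{2it})\right)=0,\qquad t\in\RR.
\]
The second factor is the difference of the characteristic functions of $2\log\Lambda_b$ and $2\log\bar\Lambda_b$. It is continuous and not identically zero, so $\psi$ vanishes on a segment of the imaginary axis. By the Schwarz reflection principle $\psi$ extends analytically across this segment, and the identity theorem gives $\psi\equiv0$. This contradicts $\psi(1)=\EE(Z)>0$.
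\end{proof}

\section{Estimator for the length-biased size distribution}\label{sec_estimator}
We now recall the estimator of \cite{JJV}. Suppose that $g_K^S$ exists, and let $s_i=\sqrt{A_i}$. Let $\mathcal F_n^+$ be the set of distributions carried by $\{s_1,\dots,s_n\}$. A maximum likelihood estimator (MLE) $\hat H_n^b$ is any maximizer over $F\in\mathcal F_n^+$ of
\[
L(F)=\frac1n\sum_{i=1}^n\log\int_0^\infty g_K^S\left(\frac{s_i}{\lambda}\right)\frac1\lambda\,\mathrm{d}F(\lambda),
\]
where it is understood that the maximum is not $-\infty$. Uniqueness is not required. If $g_K^S(1)>0$ an MLE always exists, because the likelihood $e^{nL}$ is continuous on the simplex of weights and is positive at equal weights.

As in \cite[Remark 3]{JJV}, the reference body is scaled so that
\begin{equation}\label{scaling}
a_{\max}\geq1.
\end{equation}
The following description of the support is part of the setting of \cite{JJV}, where it is used without proof. For completeness we verify it in Appendix \ref{appendix}.

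\begin{lemma}\label{lemma_support}
We have $\supp\sqrt Z=[0,\sqrt{a_{\max}}]$. If $g_K^S$ is upper semicontinuous, it is positive on $(0,\sqrt{a_{\max}})$.
\end{lemma}

\begin{remark}
For upper semicontinuous $g_K^S$, the case treated in \cite{JJV}, an MLE therefore exists unless $a_{\max}\leq1$ and $g_K^S(1)=0$. In that case the largest observation forces $L\equiv-\infty$. Every element of $\mathcal F_n^+$ is then a maximizer, including the point mass at the first observation, and consistency of arbitrary maximizers is impossible. So neither \eqref{scaling} nor the finiteness of the maximum costs any generality.
\end{remark}

\section{Consistency of the estimator}\label{sec_consistency}
Taking logarithms turns \eqref{model} into a deconvolution model. As in \cite{JJV}, we treat that model first. Let $Y=X+\epsilon$, where $X\sim F_X$ and $\epsilon$ are independent real random variables, and $\epsilon$ has a known Borel density $f_\epsilon$. We assume:
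\begin{equation}\label{kernel}
f_\epsilon\text{ is bounded, is continuous almost everywhere, and tends to $0$ at }\pm\infty.
\end{equation}
This covers the class $\mathcal G$ of \cite{JJV}. Its members are densities of bounded variation on a compact interval and monotone on each side of it, so they are bounded, vanish at infinity and have only countably many discontinuities.

Set $f_\epsilon(\pm\infty)=0$. For a distribution $F$ on $\RRbar$ define
\[
p_F(y)=\int f_\epsilon(y-x)\,\mathrm{d}F(x),\quad y\in\RR,\qquad\text{so that}\qquad\int_\RR p_F(y)\,\mathrm{d}y=F(\RR)\leq1.
\]
The density of $Y$ is $f_Y=p_{F_X}$. Given independent observations $y_1,\dots,y_n$ of $Y$, an MLE $\hat F_n$ is any maximizer of $\tilde L(F)=\frac1n\sum_i\log p_F(y_i)$ over the distributions carried by $\{y_1,\dots,y_n\}$, again with a finite maximum. We need one lemma.

\begin{lemma}\label{lemma_limit}
Assume \eqref{kernel}, and let $F_n\to F$ weakly on $\RRbar$. Let $V_n,V$ be real random variables such that $V$ has a density and $V_n\to V$ almost surely. Then $p_{F_n}(V_n)\to p_F(V)$ almost surely.
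\end{lemma}

\begin{proof}
On a product space, take $U_n\sim F_n$ and $U\sim F$ with $U_n\to U$ almost surely, independently of $(V,V_1,V_2,\dots)$. Given $U$, the variable $V-U$ is either infinite or has a density. Thus it is almost surely a continuity point of $f_\epsilon$ on $\RRbar$, and $f_\epsilon(V_n-U_n)\to f_\epsilon(V-U)$ almost surely. Now integrate out $U_n$ and $U$, using Fubini's theorem and bounded convergence.
\end{proof}

\begin{theorem}[Consistency of $\hat F_n$]\label{thm_consistency}
Assume \eqref{kernel} and $\supp X\subset\supp Y$. Suppose that $F_X$ is the only distribution $F$ on $\RR$ with $p_F=f_Y$ almost everywhere. Then, with probability one, every sequence of MLEs satisfies $\hat F_n(x)\to F_X(x)$ at all continuity points $x$ of $F_X$. The convergence is uniform if $F_X$ is continuous.
\end{theorem}

\begin{proof}
Fix a realization $y_1,y_2,\dots$ whose empirical distributions converge weakly to the law of $Y$; almost every realization does. On an auxiliary probability space, choose $V_n$ with the empirical distribution of $y_1,\dots,y_n$ and $V\sim f_Y$, such that $V_n\to V$ almost surely. Expectations below refer to this space.

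Let $F_n$ be the law of the point of $\{y_1,\dots,y_n\}$ nearest to $X$, ties being broken to the left. The closure of $\{y_1,y_2,\dots\}$ contains $\supp Y\supset\supp X$, so $F_n\to F_X$ weakly. The function $t\mapsto\tilde L((1-t)\hat F_n+tF_n)$ on $[0,1]$ is maximal at $0$. Its derivative there is at most zero, which says that
\begin{equation}\label{first_order}
\EE\left(\frac{p_{F_n}(V_n)}{p_{\hat F_n}(V_n)}\right)=\frac1n\sum_{i=1}^n\frac{p_{F_n}(y_i)}{p_{\hat F_n}(y_i)}\leq1.
\end{equation}

By Helly's theorem it suffices to show that any weak limit $F$ on $\RRbar$ of a subsequence of $\hat F_n$ equals $F_X$. Since $f_Y(V)>0$ almost surely, we may put $R=p_F(V)/f_Y(V)$. Lemma \ref{lemma_limit}, applied to numerator and denominator, shows that along the subsequence the ratio on the left of \eqref{first_order} tends almost surely to $1/R\in(0,\infty]$. Fatou's lemma gives $\EE(1/R)\leq1$. On the other hand,
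\begin{equation}\label{mass}
\EE(R)=\int_{\{f_Y>0\}}p_F(y)\,\mathrm{d}y\leq F(\RR)\leq1.
\end{equation}
But $r+1/r>2$ for $r\geq0$, $r\neq1$. Hence $R=1$ almost surely, and equality holds throughout \eqref{mass}. So $F$ is a distribution on $\RR$ with $p_F=f_Y$ almost everywhere, and therefore $F=F_X$. The last assertion is P\'olya's theorem.
\end{proof}

\begin{remark}
The inclusion $\supp X\subset\supp Y$ is not written in \cite[Theorem 4]{JJV}; in that paper it is provided by the scaling \eqref{scaling}. It is necessary for the conclusion, since every $\hat F_n$, and hence every weak limit on $\RR$, is carried by the closed set $\supp Y$. For example, if $X=0$ and $\epsilon$ is uniform on $\{1\leq|z|\leq4\}$, no distribution carried by the observations has mass in $(-1,1)$.
\end{remark}

Returning to the particles, we obtain \cite[Corollary 2]{JJV}, which assumes that $g_K^S$ is upper semicontinuous and of bounded variation.

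\begin{corollary}[Consistency of $\hat H_n^b$]\label{cor_consistency}
Let $K$ be scaled as in \eqref{scaling}. Assume that $g_K^S$ is bounded and continuous almost everywhere, as is the case when it has bounded variation on its support. Then, with probability one, every sequence of MLEs satisfies $\hat H_n^b(\lambda)\to H^b(\lambda)$ at all continuity points $\lambda$ of $H^b$. If $H$ is continuous, then with probability one
\[
\lim_{n\to\infty}\Vert\hat H_n^b-H^b\Vert_\infty=0.
\]
\end{corollary}

\begin{proof}
Put $X=\log\Lambda_b$, $\epsilon=\log\sqrt Z$ and $y_i=\log s_i$. The density $f_\epsilon(z)=e^zg_K^S(e^z)$ vanishes for large $z$ and satisfies \eqref{kernel}. Under the substitution $\lambda=e^x$, the log-likelihoods $\tilde L$ and $L$ differ by the constant $\frac1n\sum_i y_i$. Hence $\hat F_n(x)=\hat H_n^b(e^x)$ is an MLE of $F_X(x)=H^b(e^x)$. By \eqref{scaling} and Lemma \ref{lemma_support} we have $0\in\supp\epsilon$, so $\supp X\subset\supp Y$ by independence. Identifiability is Theorem \ref{thm_ident}. Now apply Theorem \ref{thm_consistency}, noting that $H^b$ is continuous when $H$ is.
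\end{proof}

\section{Concluding remarks}\label{sec_conclusion}
We have derived the identifiability and consistency theorems of \cite{JJV} from textbook facts. The first holds for every convex body. The second uses nothing about the sample beyond the weak convergence of its empirical distribution.

The $L^1$-consistency of the fitted density, which is the starting point in \cite{JJV}, is now a consequence. Before identifiability is invoked, the proof of Theorem \ref{thm_consistency} shows that $p_F=f_Y$ almost everywhere for every limit point $F$. Lemma \ref{lemma_limit} with $V_n=V$ standard normal, followed by Scheff\'e's theorem, then gives $\Vert p_{\hat F_n}-f_Y\Vert_{L^1}\to0$. Like the result of \cite{JJV}, Corollary \ref{cor_consistency} gives no rate and does not cover unbounded section densities, such as that of the ball.

\appendix
\section{Appendix: the support of the section area}\label{appendix}

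\begin{proof}[Proof of Lemma \ref{lemma_support}]
Let $I_\theta$ be the interval of those $s$ for which $T_{\theta,s}$ hits $K$, and put $r_\theta(s)=\mathrm{area}(K\cap T_{\theta,s})^{1/2}$. We use two classical facts, see \cite{Schneider}. First, $r_\theta$ is concave on $I_\theta$. This is Brunn's theorem, which was applied to section area distributions in \cite{JJV2}. Second, for almost every $\theta$ the support function of $K$ is differentiable at $\theta$, which means that the supporting plane with outer normal $\theta$ meets $K$ in a single point. For such $\theta$ the sections shrink to that point, so $r_\theta$ tends to $0$ at the right end of $I_\theta$.

Fix $0<t<\sqrt{a_{\max}}$. By concavity, some plane through the interior of $K$ has section area greater than $t^2$. This section contains a compact subset of the interior of $K$ with area greater than $t^2$, and that subset stays in the interior under small rotations. So for all $\theta$ in a non-empty open set, $r_\theta$ exceeds $t$ somewhere in the interior of $I_\theta$. For almost all of these $\theta$ it then takes the value $t$ at an interior point. Being concave, it is Lipschitz near that point, and hence
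\[
\liminf_{h\downarrow0}\frac1h\,\mathrm{length}\{s\in I_\theta:|r_\theta(s)-t|\leq h\}>0.
\]
Integrating over $\theta$, Fatou's lemma gives $\liminf_{h\downarrow0}h^{-1}\PP(|\sqrt Z-t|\leq h)>0$. Thus $t\in\supp\sqrt Z$, and the first assertion follows because the support is closed. If $g_K^S$ is upper semicontinuous, the last lower limit is at most $2g_K^S(t)$, which proves the second.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Wicksell} S.~D. Wicksell, ``The corpuscle problem: a mathematical study of a biometric problem,'' \emph{Biometrika}, vol.~17, pp.~84--99, 1925.

\bibitem{Chiu} S.~N. Chiu, D.~Stoyan, W.~S. Kendall, and J.~Mecke, \emph{Stochastic Geometry and its Applications}, 3rd ed. Wiley, 2013.

\bibitem{JJV} T.~van der Jagt, G.~Jongbloed, and M.~Vittorietti, ``Stereological determination of particle size distributions for similar convex bodies,'' arXiv:2305.02856, 2023.

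\bibitem{GJM} P.~Groeneboom, G.~Jongbloed, and S.~Michael, ``Consistency of maximum likelihood estimators in a large class of deconvolution models,'' \emph{Canadian Journal of Statistics}, vol.~41, pp.~98--110, 2013.

\bibitem{KW} J.~Kiefer and J.~Wolfowitz, ``Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters,'' \emph{Annals of Mathematical Statistics}, vol.~27, pp.~887--906, 1956.

\bibitem{Pfanzagl} J.~Pfanzagl, ``Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures,'' \emph{Journal of Statistical Planning and Inference}, vol.~19, pp.~137--158, 1988.

\bibitem{Chen} J.~Chen, ``Consistency of the MLE under mixture models,'' arXiv:1607.01251, 2016.

\bibitem{vdG} S.~van de Geer, ``Hellinger-consistency of certain nonparametric maximum likelihood estimators,'' \emph{Annals of Statistics}, vol.~21, pp.~14--44, 1993.

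\bibitem{Jewell} N.~P. Jewell, ``Mixtures of exponential distributions,'' \emph{Annals of Statistics}, vol.~10, pp.~479--484, 1982.

\bibitem{GW} P.~Groeneboom and J.~A. Wellner, \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser, 1992.

\bibitem{Groeneboom} P.~Groeneboom, ``Nonparametric estimation of the incubation time distribution,'' arXiv:2205.04399, 2022.

\bibitem{DSS} L.~D\"umbgen, R.~Samworth, and D.~Schuhmacher, ``Approximation by log-concave distributions, with applications to regression,'' \emph{Annals of Statistics}, vol.~39, pp.~702--730, 2011.

\bibitem{Schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.

\bibitem{JJV2} T.~van der Jagt, G.~Jongbloed, and M.~Vittorietti, ``Existence and approximation of densities of chord length- and cross section area distributions,'' arXiv:2305.02864, 2023.
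\end{thebibliography}

\end{document}
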